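\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\fD}{f_{\mathrm{Dixon}}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Generic Nonsingularity for the Hidden Variable Tensor Dixon Resultant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, elementary proof that the hidden variable tensor Dixon resultant of a generic $d$-degree polynomial multiparameter eigenvalue problem (PMEP) is nonsingular. Graf and Townsend proved this by hand for $d \leq 3$, verified it by computer for $4 \leq d \leq 10$, and conjectured it in general. Our argument treats every $d$ at once. For one explicit system, we evaluate the Dixon function at pairs of roots and find that the values form an invertible diagonal matrix. The proof needs no closed formula for the Dixon function, no computation of its coefficients, and no theory of resultants.
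\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Models of aeroelastic flutter, time delays, and leaky waves all lead to polynomial multiparameter eigenvalue problems (PMEPs); see \cite{graf2025} and its references. Given $n_i \times n_i$ matrix polynomials $P_i$, a PMEP asks for points of $\C^d$ and nonzero vectors $\mathbf{v}_i \in \C^{n_i}$ with
\begin{equation} \label{eq:pmep}
P_i(x_1,\ldots,x_d)\mathbf{v}_i = 0, \quad 1 \leq i \leq d.
\end{equation}
Graf and Townsend \cite{graf2025} solve such problems through a univariate matrix polynomial $R(x_d)$, the hidden variable tensor Dixon resultant, which loses rank at the last coordinate of every solution. This confines the last coordinate to a finite set provided that $R(x_d)$ is \emph{nonsingular}, meaning that $\det R(x_d)$ is not the zero polynomial.

Their main theorem \cite[Theorem 1]{graf2025} states that $R(x_d)$ is nonsingular for generic $d$-degree systems with $d \leq 3$. The proof works out the entries of $R(x_d)$ for a special system. The pattern of these entries becomes harder to control as $d$ grows, so the cases $4 \leq d \leq 10$ are checked by computer and the rest are left as a conjecture.

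We prove the theorem for every $d$ without finding any entry of $R(x_d)$. The idea is a count: the scalar Dixon matrix has size $m \times m$ for an explicit $m$, and it is easy to write down $d-1$ polynomials of the permitted degrees with $m$ simple common roots. Evaluation at these roots turns the matrix into an invertible diagonal one.

\subsection{Generic Systems}
\label{subsec:gen}

Fix positive integers $d$, $n_1,\ldots,n_d$, and $\tau_1,\ldots,\tau_d$. Following \cite{graf2025}, we call the PMEP \eqref{eq:pmep} \emph{generic $d$-degree} if
\begin{equation} \label{eq:generic}
P_i(x_1,\ldots,x_d) = \sum_{j_1=0}^{\tau_1} \cdots \sum_{j_d=0}^{\tau_d} P_{i;j_1,\ldots,j_d}\, x_1^{j_1} \cdots x_d^{j_d}, \quad 1 \leq i \leq d,
\end{equation}
and the entries of all the $n_i \times n_i$ matrices $P_{i;j_1,\ldots,j_d}$ are independent indeterminates. A \emph{specialization} replaces these indeterminates by complex numbers. Any of them may be zero; the degree bounds $\tau_k$ stay fixed.

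\subsection{Structure of the Paper}

Section~\ref{sec:background} defines the resultant and describes the earlier proofs and the ideas that we borrow. Section~\ref{sec:theory} contains the whole proof, which uses only the definitions, followed by an example and two consequences.

\section{Background}
\label{sec:background}

The tensor Dixon resultant merges Dixon's construction for scalar polynomials \cite{dixon1909} with Atkinson's operator determinants \cite{atkinson1972}. We recall it from \cite{graf2025} before turning to what is known about its nonsingularity.

\subsection{The Hidden Variable Tensor Dixon Resultant}
\label{subsec:def}

Take variables $s = (s_1,\ldots,s_{d-1})$ and $t = (t_1,\ldots,t_{d-1})$, and pass from $z_0 = s$ to $z_{d-1} = t$ one coordinate at a time:
\[
z_k = (t_1,\ldots,t_k,s_{k+1},\ldots,s_{d-1}), \quad 0 \leq k \leq d-1.
\]
The Dixon function is the $N \times N$ matrix, with $N = n_1 \cdots n_d$, given by
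\begin{equation} \label{eq:dixon}
\fD(s,t,x_d) = \frac{\sum_{\sigma \in S_d} \operatorname{sgn}(\sigma)\, P_1(z_{\sigma(1)-1},x_d) \otimes \cdots \otimes P_d(z_{\sigma(d)-1},x_d)}{\prod_{k=1}^{d-1} (s_k - t_k)}.
\end{equation}
For scalar polynomials, the numerator is the ordinary determinant with $(i,j)$ entry $P_i(z_{j-1},x_d)$.

If $s_k = t_k$, then $z_{k-1} = z_k$ and the terms of the numerator cancel in pairs. Hence $\fD$ is a polynomial in $s$, $t$, $x_d$, and the coefficients in \eqref{eq:generic}. The variable $s_k$ occurs in $k$ of the points $z_j$, and $t_k$ occurs in the other $d-k$. Therefore
\begin{equation} \label{eq:expansion}
\fD = \sum_{\mu,\nu} t^{\nu} R_{\nu\mu}(x_d)\, s^{\mu}, \quad 0 \leq \mu_k < k\tau_k, \quad 0 \leq \nu_k < (d-k)\tau_k,
\end{equation}
where each of the multi-indices $\mu$ and $\nu$ takes
\[
m = (d-1)!\, \tau_1 \cdots \tau_{d-1}
\]
values. The hidden variable tensor Dixon resultant is the $mN \times mN$ block matrix $R(x_d) = [R_{\nu\mu}(x_d)]$. Its size is set by the degree bounds, so forming it commutes with specialization.

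The link with solutions is \cite[Proposition 2]{graf2025}, which we recall only as motivation. If $(a,x_d^*)$ and $\mathbf{v}_1,\ldots,\mathbf{v}_d$ solve \eqref{eq:pmep}, then at $s = a$ and $x_d = x_d^*$ each term of the numerator has a factor $P_i(a,x_d^*)$, so it annihilates $\mathbf{v} = \mathbf{v}_1 \otimes \cdots \otimes \mathbf{v}_d$. Comparing powers of $t$ in \eqref{eq:expansion} shows that $R(x_d^*)$ annihilates the vector with blocks $a^{\mu}\mathbf{v}$.

\subsection{Earlier Proofs of Nonsingularity}
\label{subsec:earlier}

Adapting an argument of Saxena \cite[Theorem 2.6.2]{saxena1997}, Graf and Townsend take $P_i = x_d^{\tau_d} \prod_{k<d} (x_k^{\tau_k} I - A_i)$ with indeterminate matrices $A_i$. They identify $\fD$ as an explicit product by divisibility and degree counting, and then expand that product. For $d \leq 3$, each block row and block column of $R(x_d)$ has a single nonzero block. This fails from $d = 4$ onward, and their computer verification finds a block triangular ordering instead. We keep the scalar form of their product polynomials, but need neither the formula for $\fD$ nor its expansion.

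For scalar polynomials, the determinant of the generic Dixon matrix is known to be the multihomogeneous resultant. Dickenstein and Emiris \cite[Section 6]{dickenstein2003} prove this using the existence and degree of that resultant. They credit earlier versions to Saxena and to Chtcherba and Kapur \cite{chtcherba2000}.\footnote{Our account of \cite{saxena1997} follows \cite{graf2025,dickenstein2003}. The authors of \cite{graf2025} report that they could not confirm the determinant evaluation in Saxena's proof for general $d$.} Combined with the substitution $P_i = p_i I$ used below, this scalar result already implies Theorem~\ref{thm:main}. Our contribution is a direct proof that does not rely on it.

\subsection{B\'ezoutians and Vandermonde Matrices}

When the last scalar polynomial is $1$, the Dixon function is the multivariate B\'ezoutian of the others. Its behavior at common roots, which we reprove as Proposition~\ref{prop:roots}, is classical \cite{scheja1975,becker1996}. Those works also relate the B\'ezoutian to the number of roots; see \cite[Section 2]{mckean2020} for an account. Diagonalizing a univariate B\'ezout matrix by a Vandermonde matrix is likewise well known \cite{fuhrmann1989}, and the Dixon function is connected to the Jacobian in the conditioning analysis of \cite{noferini2016}. We apply these ideas to the product polynomials above, which have exactly enough roots to force full rank.

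\section{Nonsingularity of the Tensor Dixon Resultant for Generic PMEPs}
\label{sec:theory}

We need one proposition, which gives the value of a scalar Dixon function at a pair of roots.

\begin{prop}
\label{prop:roots}
Let $d \geq 2$, let $p = (p_1,\ldots,p_{d-1})$ be polynomials in $\C[x_1,\ldots,x_{d-1}]$ with Jacobian matrix $J$, and let $f(s,t)$ be the Dixon function of $p_1,\ldots,p_{d-1},1$. If $p(a) = p(b) = 0$, then
\[
f(a,b) = \begin{cases} \det J(a), & a = b, \\ 0, & a \neq b. \end{cases}
\]
\end{prop}

\begin{proof}
In the determinant in \eqref{eq:dixon}, for $k = 1,\ldots,d-1$ in turn, subtract column $k+1$ from column $k$ and divide the result by $s_k - t_k$. The last row becomes $(0,\ldots,0,1)$, so $f = \det \Delta$, where
\[
\Delta_{ik}(s,t) = \frac{p_i(z_{k-1}) - p_i(z_k)}{s_k - t_k}, \quad 1 \leq i,k \leq d-1.
\]
Each $\Delta_{ik}$ is a divided difference of $p_i$ in its $k$th variable. It is therefore a polynomial, and $\Delta(a,a) = J(a)$. Telescoping gives $\Delta(s,t)(s-t) = p(s) - p(t)$, so if $a \neq b$, then $a - b$ is a nonzero null vector of $\Delta(a,b)$.
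\end{proof}

It remains to choose polynomials with $m$ simple common roots.

\begin{thm}
\label{thm:main}
For all positive integers $d$, $n_1,\ldots,n_d$, and $\tau_1,\ldots,\tau_d$, the hidden variable tensor Dixon resultant $R(x_d)$ of the generic $d$-degree PMEP \eqref{eq:generic} is nonsingular.
\end{thm}

\begin{proof}
If $d = 1$, then $R = P_1$ and the claim is clear, so let $d \geq 2$. Since $\det R(x_d)$ is a polynomial in $x_d$ and the coefficients, one specialization with $\det R \neq 0$ is enough. Take $P_i = p_i I_{n_i}$ with
\begin{equation} \label{eq:witness}
p_i = \prod_{k=1}^{d-1} \left( x_k^{\tau_k} - i \right) \quad (1 \leq i \leq d-1), \qquad p_d = 1.
\end{equation}
Then $\fD = f I_N$ and $R = D \otimes I_N$, where $f$ is the Dixon function of $p_1,\ldots,p_d$ and $D$ is its $m \times m$ coefficient matrix. We show that $D$ is invertible.

The polynomials $p_1,\ldots,p_{d-1}$ all vanish on
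\[
Z = \left\{ a \in \C^{d-1} : (a_1^{\tau_1},\ldots,a_{d-1}^{\tau_{d-1}}) \text{ is a permutation of } (1,\ldots,d-1) \right\},
\]
which has $(d-1)!\,\tau_1 \cdots \tau_{d-1} = m$ points. For $a \in Z$, the entry
\[
J_{ik}(a) = \tau_k a_k^{\tau_k - 1} \prod_{\ell \neq k} \left( a_\ell^{\tau_\ell} - i \right)
\]
is nonzero precisely when $a_k^{\tau_k} = i$. Thus $J(a)$ has exactly one nonzero entry in each row and column, and $\det J(a) \neq 0$.

By Proposition~\ref{prop:roots}, the $m \times m$ matrix $[f(a,b)]_{b,a \in Z}$ is diagonal and invertible. By \eqref{eq:expansion}, it equals $WDV$, where $W = [b^{\nu}]_{b,\nu}$ and $V = [a^{\mu}]_{\mu,a}$. Hence $D$ has rank $m$.
\end{proof}

As an illustration, take $d = 4$ and $\tau_1 = \tau_2 = \tau_3 = 1$, the smallest case left to the computer in \cite{graf2025}. The system \eqref{eq:witness} has
\[
f(s,t) = 2(t_1 - s_2)(t_1 - s_3)(t_2 - s_3).
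\]
This polynomial has eight terms, so no ordering of the monomials makes the $6 \times 6$ matrix $D$ diagonal. However, when $s$ and $t$ run over the six permutations of $(1,2,3)$, its value is $\pm 4$ for $s = t$ and $0$ otherwise.

Two consequences matter for computation. First, if the coefficients in \eqref{eq:generic} are drawn from a real or complex distribution with a joint density, then $R(x_d)$ is almost surely nonsingular, because the zero set of a nonzero polynomial has measure zero. Second, $R(x_d)$ has degree at most $d\tau_d$, and multiplying each polynomial in \eqref{eq:witness} by $x_d^{\tau_d}$ gives the specialization $R(x_d) = x_d^{d\tau_d} (D \otimes I_N)$. The coefficient of $x_d^{d\tau_d}$ in the generic resultant therefore has nonzero determinant. It follows that, for such random coefficients, $R(x_d)$ almost surely has no infinite eigenvalues and has exactly $d!\, N \tau_1 \cdots \tau_d$ finite ones, counted with multiplicity. Neither statement extends to all structured systems, for which the resultant can be singular \cite[Section 5.1]{graf2025}.

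\end{document}
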